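# Universal Density Level Set Clustering and Spaces of Finite Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first split in the cluster tree of a distribution can be estimated on rather general compact metric spaces, provided that the density level sets are thick. We ask on which spaces no such condition is needed, and answer this question for all connected, locally connected compact spaces and all reference measures. The criterion is that compact connected sets of a given diameter cannot have arbitrarily small reference mass. For atomless measures, this means that the reference measure dominates the length measure of some compatible metric. If the criterion holds, a histogram algorithm finds the first split level of every upper semi-continuous density and recovers the clusters of a binary split. For well-separated clusters, it estimates the level at rate $n^{-1/2}$. If the criterion fails, no method is consistent for the level or for the clusters, not even for continuous densities.

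**Keywords:** Clustering, Density Level Sets, Universal Consistency, Metric Spaces

## 1. Introduction

Following Hartigan (1975), the clusters of a distribution $P$ with density $h$ are the connected components of the sets $\{h\ge\rho\}$. To avoid the choice of $\rho$, Steinwart (2011) proposed to estimate the level $\rho^*$ at which these sets first fall apart, together with the components that emerge there. His analysis takes place on a compact metric space $X$ with a known reference measure $\mu$, and it does not need $h$ to be continuous. It does need *thick* level sets, which roughly means that two parts of a level set are never held together by a long and very narrow bridge. He observed that thickness is automatic on an interval, and asked whether assumptions of this kind can be removed in dimension two or more.

Later work has kept thickness or exchanged it for other conditions on $P$. Steinwart (2015) and Steinwart et al. (2023) derive rates and data-driven parameter choices for thick level sets, and Chaudhuri et al. (2014) consider clusters that have a neighborhood of high density. Sriperumbudur and Steinwart (2012), Eldridge et al. (2015), and Wang et al. (2019) use Hölder or Lipschitz continuity, while Henneuse (2024) admits jumps along sets of controlled geometry. On the line, in contrast, one can test unimodality and bound the number of modes from below without such conditions, see Hartigan and Hartigan (1985) and Donoho (1988).

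In this paper we ask what is special about the line. In other words: *for which pairs $(X,\mu)$ can the first split be learned without any condition on the shape of the level sets?* For classification, the metric spaces that admit a universally consistent learner were determined by Hanneke et al. (2021). For density-based clustering, the question does not seem to have been posed.

Our main result, Theorem 11, answers it whenever $X$ is connected and locally connected. We say that $(X,\mu)$ has *heavy bridges* if the $\mu$-mass of compact connected sets of any given diameter is bounded away from zero. In this case, one algorithm is consistent for the first split level of all upper semi-continuous densities, whatever the number of components, and its output is an upper confidence bound at every sample size. It also decides unimodality and recovers the clusters of a binary split. For well-separated clusters, the level can be estimated uniformly at rate $n^{-1/2}$. Without heavy bridges, none of these estimation and testing problems has a consistent solution.

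The criterion is not a matter of dimension: the Koch curve satisfies it, while the Sierpiński gasket with its natural measure does not. Nor does it say that thickness is automatic, since it holds on every network of finite length, where bridges may have empty interior. For cubes of dimension at least two it fails for every $\mu$, so that Steinwart's question has a negative answer as a special case.

The key step is Theorem 5, which shows that heavy bridges must pass through finitely many bottlenecks of positive mass. It has a topological ancestor. Continua of finite length, studied by Eilenberg and Harrold (1943) and Fremlin (1992), are characterized by a similar property with perfect sets as bottlenecks, see Špitalský (2012, Theorem 3). We need bottlenecks that are charged by a *given* measure, which may have atoms and need not be a length measure. The scanning and pruning loop of our algorithm is that of Steinwart (2011), while the partitions and the final trimming step are new. The negative results use a diagonal argument of a type familiar from Devroye and Lugosi (2002).

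Section 2 introduces split levels and heavy bridges and describes the spaces that have them. Section 3 presents the algorithm, the impossibility theorem, and the resulting characterization, and Section 4 lists what remains open. The proofs are collected in the appendix.

## 2. Preliminaries: Split levels, bridges, and partitions

Throughout, $(X,d)$ is a *Peano continuum*, that is, a compact, connected, and locally connected metric space, and it has more than one point. Moreover, $\mu$ is a known Borel probability measure with $\operatorname{supp}\mu=X$.

A *continuum* is a non-empty compact connected subset of $X$. It is *non-degenerate* if it is not a single point. We write $B(x,r)$ for closed balls and $T_r(A):=\{x:d(x,A)\le r\}$. A metric is *compatible* if it induces the topology of $X$. Two points are $\tau$-*connected* in $A$ if they are joined by a finite sequence in $A$ whose steps are shorter than $\tau$. The resulting $\tau$-connected components are finite in number and at least $\tau$ apart.

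### 2.1. Split levels and clusters

Let $P$ be a probability measure with $\mu$-density $h$. As in Steinwart (2011), the level set $M_\rho$ is the support of the measure $\mu(\,\cdot\cap\{h\ge\rho\})$. It is closed, decreases in $\rho$, does not depend on the version of $h$, and satisfies $\mu(\{h\ge\rho\}\setminus M_\rho)=0$. We call $P$ *regular* if $\mu(M_\rho\setminus\{h\ge\rho\})=0$ holds as well, for every $\rho\geq 0$.

**Lemma 1** *$P$ is regular if and only if it has an upper semi-continuous density $h:X\to[0,\infty]$. This density can be chosen such that*
$$\{h>\rho\}\subset M_\rho\subset\{h\ge\rho\},\qquad\rho\ge0. \tag{1}$$

For regular $P$, the letter $h$ denotes this version from now on.

**Definition 2** *The first split level of a regular $P$ is*
$$\rho^*:=\inf\{\rho\ge0: M_\rho\text{ has at least two connected components}\},$$
*and $P$ is unimodal if $\rho^*=\infty$. We say that a regular $P$ has two clusters if there is a $\rho^{**}>\rho^*$ such that, for all $\rho\in(\rho^*,\rho^{**}]$, the set $M_\rho$ has exactly two components $A_{\rho,1}$ and $A_{\rho,2}$, these are non-degenerate, and $A_{\rho^{**},i}\subset A_{\rho,i}$. The clusters are $A_i^*:=\bigcup_{\rho\in(\rho^*,\rho^{**}]}A_{\rho,i}$.*

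*For $g>0$, the class $\mathcal P_g$ consists of those $P$ with two clusters for which $\rho^{**}$ can be chosen such that $\rho^{**}-\rho^*$, $d(A_1^*,A_2^*)$, and the diameters of $A_{\rho^{**},1}$ and $A_{\rho^{**},2}$ are at least $g$.*

By (1) we have $A_1^*\cup A_2^*=\{h>\rho^*\}$. Compared to Steinwart (2011, Definition 16), we require regularity at all levels and exclude components that consist of a single atom, but we do not assume normality. Above all, we do not assume thickness. The latter requires every point of $M_\rho$ to be within distance $c\delta^\gamma$ of $V_{\rho,\delta}:=X\setminus T_\delta(X\setminus M_\rho)$, for all $\rho\le\rho^{**}$ and all small $\delta$.

### 2.2. Heavy bridges and adapted partitions

The following condition involves only the space and the reference measure.

**Definition 3** *We say that $(X,\mu)$ has heavy bridges if, for all $\sigma>0$,*
$$v(\sigma):=\inf\{\mu(K):K\text{ is a continuum with }\operatorname{diam}K\ge\sigma\}>0 .$$

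Here $\inf\emptyset:=\infty$. Since compatible metrics on $X$ are uniformly equivalent, the condition does not depend on which of them is used.

A heavy bridge receives many samples, but we do not know where it runs. For example, a chain of $N$ small circles is crossed by $2^N$ arcs, each carrying half of the length, and $X$ may contain such chains at every scale. The next definition describes partitions that see all bridges at once.

**Definition 4** *A finite Borel partition of $X$ is $\sigma$-adapted if its cells have diameter at most $\sigma$ and every continuum of diameter at least $\sigma$ contains a cell of positive $\mu$-measure.*

**Theorem 5** *$(X,\mu)$ has heavy bridges if and only if a $\sigma$-adapted partition exists for every $\sigma>0$.*

### 2.3. Spaces with heavy bridges

Our next result relates Definition 3 to classical families of curves. We write $\mathcal H^1_{d'}$ for the one-dimensional Hausdorff measure of a metric $d'$.

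**Theorem 6** *The following statements hold:*

*i) If $\mu$ is atomless, then $(X,\mu)$ has heavy bridges if and only if $\mathcal H^1_{d'}\le\mu$ for some compatible metric $d'$.*

*ii) $(X,\mu)$ has heavy bridges for some $\mu$ if and only if $X$ has a base of open sets with finite boundary.*

*iii) $(X,\mu)$ has heavy bridges for every $\mu$ if and only if every non-degenerate continuum in $X$ has non-empty interior.*

By *iii)*, finite graphs and arcs such as the Koch curve have heavy bridges for every $\mu$. A space containing a copy of the square has them for no $\mu$, since it contains uncountably many disjoint arcs. On the Sierpiński gasket the answer depends on $\mu$: the natural measure vanishes on the sides of the triangle, but *ii)* applies.

It is not enough that every non-degenerate continuum has positive mass. To see this, let $X$ be the union of $[0,1]\times\{0\}$ and the segments $[0,1]\times\{2^{-k}\}$ and $\{j2^{-k}\}\times[0,2^{-k}]$, where $k\ge0$ and $0\le j\le2^k$. A mixture of the length measures of all these segments charges every non-degenerate continuum, but the masses of the horizontal segments tend to zero.

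Finally, heavy bridges do not imply thickness. Attach to $[0,1]\times\{0\}$ a vertical tooth of length $4^{-k}$ at each point $j2^{-k}\in(0,1)$ with odd $j$. This comb has finite length, so its normalized length measure has heavy bridges. Let $A_1$ and $A_2$ be its parts over $[0,1/3]$ and $[2/3,1]$, and let $E$ be their union with the base. The density proportional to $1+\mathbf 1_E+\mathbf 1_{A_1\cup A_2}$ has two clusters. For the level set $M_\rho=E$, however, we have $V_{\rho,\delta}\subset A_1\cup A_2$ for all $\delta>0$, and hence it is not thick of any order.

## 3. The algorithm and the limits of consistency

Let $\mathcal A$ be a finite partition of $X$ and $D\in X^n$ be a data set, which we identify with its empirical measure. On a cell $A$ with $\mu(A)>0$ we put $\hat h:=D(A)/\mu(A)$ and $\bar h:=P(A)/\mu(A)$. On the remaining cells both functions are zero. If $m(\mathcal A)$ is the smallest positive mass of a cell, Hoeffding's inequality and a union bound give
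$$P^n\big(\|\hat h-\bar h\|_\infty>\varepsilon\big)\le2|\mathcal A|\exp\big(-2n\,m(\mathcal A)^2\varepsilon^2\big). \tag{2}$$
The next lemma compares $L_\rho:=\{\hat h\ge\rho\}$ with the true level sets. Its second part takes over the role of thickness.

**Lemma 7** *Let $P$ be regular, $\mathcal A$ be $\sigma$-adapted, and $\|\hat h-\bar h\|_\infty\le\varepsilon$ for some $\varepsilon>0$. Then, for all $\rho\ge0$, we have:*

*i) $L_{\rho+\varepsilon}\subset T_\sigma(M_\rho)$.*

*ii) If $x$ lies in a component of $M_{\rho+\varepsilon}$ of diameter at least $\sigma$, then $B(x,\sigma)\cap L_\rho\ne\emptyset$.*

Algorithm 3.1 scans the sets $L_\rho$ until it finds a split at some level $\rho_D$. A cell on which $\hat h$ barely exceeds $\rho_D$ may still lie mostly outside the clusters, and hence the components are trimmed before they are returned. To this end, we define $\hat h^+:=2\varepsilon+\max_{y\in T_\sigma(A)}\hat h(y)$ on each cell $A$, and
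$$R:=\{\hat h>\rho_D\}\cap\big\{\hat h^+-\hat h\le(\hat h-\rho_D)^2\big\}. \tag{3}$$

---

**Algorithm 3.1** Estimate the first split with an adapted partition

**Require:** $\sigma>0$, $\varepsilon>0$, a $\sigma$-adapted partition $\mathcal A$, and $D\in X^n$.

**Ensure:** An estimate $\rho_D$ of $\rho^*$ and estimates of the clusters.

1. Compute $\hat h$ and set $\rho\leftarrow0$.
2. If $L_\rho=\emptyset$, **return** $\rho_D:=\infty$.
3. Find the $3\sigma$-connected components $B_1',\dots,B_N'$ of $L_\rho$ that meet $L_{\rho+2\varepsilon}$.
4. If $N\le1$, set $\rho\leftarrow\rho+\varepsilon$ and go to line 2.
5. Set $\rho_D:=\rho+\varepsilon$ and compute $R$ by (3).
6. **return** $\rho_D$ and $B_i(D):=B_i'\cap R$ for $i=1,\dots,N$.

---

Our first guarantee says that a reported split is always real, and that well-separated clusters are not missed.

**Theorem 8** *Under the assumptions of Lemma 7, the following statements hold:*

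*i) If $\rho_D<\infty$, then $M_{\rho_D}$ has at least $N$ components. In particular, $\rho_D\ge\rho^*$.*

*ii) If $P\in\mathcal P_g$ and $\sigma,\varepsilon\le g/5$, then $\rho_D\le\rho^*+3\varepsilon$.*

To treat all regular distributions, we fix a $1/k$-adapted partition $\mathcal A_k$ for each $k\ge1$. Let $k_n$ be the largest $k\le n$ for which the right-hand side of (2), with $\mathcal A=\mathcal A_k$ and $\varepsilon=1/k$, is at most $n^{-2}$. We run the algorithm with $\mathcal A_{k_n}$ and $\sigma=\varepsilon=1/k_n$, and return $\infty$ if there is no such $k$. These choices do not depend on $P$.

**Theorem 9** *Let $(X,\mu)$ have heavy bridges and $P$ be regular. With the parameters above, we have:*

*i) $P^n(\rho_D\ge\rho^*)\ge1-n^{-2}$ for all $n\ge1$.*

*ii) $\rho_D\to\rho^*$ almost surely. If $P$ is unimodal, then almost surely $\rho_D=\infty$ for all large $n$.*

*iii) If $P$ has two clusters, then almost surely $N=2$ for all large $n$ and, after suitable numbering,*
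$$\mu(B_1(D)\vartriangle A_1^*)+\mu(B_2(D)\vartriangle A_2^*)\to0 .$$

We now turn to the converse. Estimators may depend on $(X,d,\mu)$ in any way. Consistency means convergence in probability for each fixed $P$, where clusters are compared as in *iii)* above.

**Theorem 10** *Assume that $(X,\mu)$ does not have heavy bridges. Let $\mathcal Q$ be either the class of distributions with a continuous density, or the class of those with an upper semi-continuous density taking at most three values. Then we have:*

*i) No estimator of $\rho^*$ is consistent for all $P\in\mathcal Q$ with two clusters.*

*ii) No estimator of the clusters is consistent for all $P\in\mathcal Q$ with two clusters.*

*iii) No test of unimodality is consistent for all $P\in\mathcal Q$.*

*iv) There is a $g>0$ such that $\sup_{P\in\mathcal P_g}P^n(|\hat\rho_n-\rho^*|\ge1/8)\ge1/2$ for all $n$ and all estimators $\hat\rho_n$.*

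All densities in the proof take values in $[1/3,3]$. The continuous ones used for *i)* and *ii)* are normal by Steinwart (2011, Lemma 7) and satisfy his Definition 16. They exploit splits that persist only over a short range of levels, and hence do not conflict with results on estimating the cluster tree in merge distortion. In the three-valued examples, both the mass and the persistence of the clusters are bounded away from zero.

Combining these results yields the announced characterization.

**Theorem 11** *Let $X$ be a Peano continuum with more than one point and $\mu$ be a Borel probability measure with $\operatorname{supp}\mu=X$. Then the following statements are equivalent:*

*i) $(X,\mu)$ has heavy bridges.*

*ii) Some estimator of $\rho^*$ is consistent for all $P$ with two clusters.*

*iii) Some estimator of the clusters is consistent for all $P$ with two clusters.*

*iv) Some test of unimodality is consistent for all regular $P$.*

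*v) For all $g>0$ and $\alpha\in(0,1)$, there are estimators $\hat\rho_n$ and a constant $c$ such that, for all large $n$,*
$$\sup_{P\in\mathcal P_g}P^n\big(|\hat\rho_n-\rho^*|>c\,n^{-1/2}\big)\le\alpha .$$

*If $\mu$ is atomless, these statements hold if and only if $\mu\ge\mathcal H^1_{d'}$ for some compatible metric $d'$.*

## 4. Discussion

Theorem 11 leaves no intermediate case. On a given space, the split level of well-separated clusters can either be estimated at the parametric rate or not uniformly at all. Some limitations and open questions remain:

- Local connectedness restricts only the negative results. Indeed, on a compact connected space with heavy bridges, only finitely many components of $B(x,2r)$ meet $B(x,r)$ by (F1) below, so the space is locally connected. We do not know which other compact spaces admit consistent estimators.
- The partitions of Theorem 5 are explicit for finite graphs, where the edges can be cut into short intervals, but not in general. It would be interesting to know how the best constant in *v)* depends on the geometry of a network, for example on its number of cycles.
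- If more than two components appear at the first split, Theorem 9 recovers the level but makes no claim about the components.

## Appendix A. Proofs related to level sets and adapted partitions

We use the following classical facts, see Nadler (1992, Chapters V and VIII) for the first three and Bing (1949) for the last.

- **(F1)** If $K$ is a continuum and $E$ is closed with $K\not\subset E$, then every component of $K\cap E$ meets $\overline{K\setminus E}$. In particular, if $x\in K$ and $\operatorname{diam}K\ge\sigma$, the component of $K\cap B(x,\sigma)$ containing $x$ has diameter at least $\sigma$.
- **(F2)** If $F_1,F_2$ are closed subsets of a compact set $E$ and no continuum in $E$ meets both, then $E$ is the union of disjoint closed sets $E_1\supset F_1$ and $E_2\supset F_2$.
- **(F3)** Connected open subsets of $X$ are arcwise connected.
- **(F4)** $X$ has a compatible geodesic metric.

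**Proof of Lemma 1** If $h$ is upper semi-continuous, then $\{h\ge\rho\}$ is closed and therefore contains $M_\rho$. Conversely, let $P$ be regular with density $\tilde h$, and put $h(x):=\sup\{\rho\ge0:x\in M_\rho\}$. Then (1) holds, and $\{h\ge\rho\}=\bigcap_{\rho'<\rho}M_{\rho'}$ is closed for $\rho>0$. Outside a null set, $x\in M_q$ is equivalent to $\tilde h(x)\ge q$ for all rational $q\ge0$. Hence $h=\tilde h$ almost everywhere. ■

**Proof of Theorem 5** If $\mathcal A$ is $\sigma$-adapted, then $v(\sigma)\ge m(\mathcal A)>0$. For the converse, we assume heavy bridges and prove the following claim.

*For disjoint non-empty closed sets $E_0,E_1$, there are finitely many closed sets of positive measure such that every continuum meeting both $E_0$ and $E_1$ contains one of them.*

Let us first see why this suffices. Cover $X$ by finitely many closed balls of radius $\sigma/5$. A continuum of diameter at least $\sigma$ meets two disjoint ones. Apply the claim to all disjoint pairs, and take a finite Borel partition with cells of diameter at most $\sigma$ in which each resulting set is a union of cells. This partition is $\sigma$-adapted.

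To prove the claim, put $c:=v(d(E_0,E_1))/2$. Choose a finite set $F$ of atoms of $\mu$ such that the other atoms have total mass at most $c$. The singletons in $F$ take care of all continua that meet $F$, so it remains to consider continua in the open set $Y:=X\setminus F$. Let $\nu$ be the atomless part of $\mu$, and define on $Y$
$$\phi(x):=\min\Big\{c,\ \inf\{\nu(K):K\subset Y\text{ is a continuum},\ x\in K,\ K\cap E_0\ne\emptyset\}\Big\}.$$
Then $\phi=0$ on $E_0\cap Y$. Moreover, $\phi=c$ on $E_1\cap Y$, because $\nu(K)\ge\mu(K)-c$ for $K\subset Y$. Taking unions of continua shows
$$|\phi(x)-\phi(y)|\le\nu(K)\qquad\text{for all continua }K\subset Y\text{ and }x,y\in K. \tag{4}$$
Since $X$ is locally connected and $\nu$ is atomless, (4) implies that $\phi$ is continuous.

*Step 1: Almost all fibers of $\phi$ are finite.* For open $G\subset Y$, the function $H_G(t):=\nu(G\cap\{\phi\le t\})$ is increasing. It thus has a finite derivative almost everywhere, and $\int H_G'\,dt\le\nu(G)$. We show that
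$$|G\cap\phi^{-1}(t)|\le H_G'(t)\qquad\text{for almost all }t. \tag{5}$$
The values of $\phi$ at its local maxima form a countable set, since each is the maximum of $\phi$ over a member of a countable base. Let $t$ be a point of differentiability of $H_G$ outside this set, and let $x_1,\dots,x_k\in G\cap\phi^{-1}(t)$ be distinct. Choose disjoint connected open neighborhoods of these points in $G$. By (F3), each contains a path from $x_i$ to a point at which $\phi>t$.

For all small $r>0$, each of these paths has a piece on which $\phi$ stays in $[t,t+r]$ and attains both endpoints. By (4), this piece has $\nu$-measure at least $r$. As $H_G$ is continuous at $t$, we obtain $kr\le H_G(t+r)-H_G(t)$, which proves (5).

For $G=Y$, (5) shows that almost all fibers are finite. Moreover, if $W\subset G$ is compact, then $H_G'\ge1$ almost everywhere on $\phi(W)$. Taking the infimum over $G$ and writing $\lambda$ for the Lebesgue measure, we find
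$$\lambda(\phi(W))\le\nu(W)\qquad\text{for all compact }W\subset Y. \tag{6}$$

*Step 2: Construction of the sets.* Fix a countable base of $X$. For each $t\in(0,c)$ with finite fiber, choose a finite family $\mathcal U_t$ of basic open sets that covers $\phi^{-1}(t)$. We require of each $U\in\mathcal U_t$ that $\overline U\subset Y$, that $\operatorname{diam}\overline U<d(E_0,E_1)$, and that $\overline U\cap\phi^{-1}(t)$ is a single point, which lies in $U$.

Only countably many families can occur. Hence there are a family $\mathcal U$ and a set $S\subset(0,c)$ of positive outer Lebesgue measure such that $\mathcal U_t=\mathcal U$ for all $t\in S$. The density theorem, applied to a measurable hull of $S$, yields a $t_0\in S$ such that both $S\cap[t_0-r,t_0]$ and $S\cap[t_0,t_0+r]$ have positive outer measure for all $r>0$.

The compact sets $\partial U$, $U\in\mathcal U$, miss $\phi^{-1}(t_0)$. We can therefore fix an $r>0$ such that $|\phi-t_0|\ge r$ on all of them. Put $I^-:=[t_0-r,t_0]$ and $I^+:=[t_0,t_0+r]$, and let $W_U^\pm$ be the closure of $\overline U\cap\phi^{-1}(S\cap I^\pm)$. Since $\phi(W_U^\pm)\supset S\cap I^\pm$, (6) gives $\mu(W_U^\pm)>0$.

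Now let $K\subset Y$ be a continuum that meets $E_0$ and $E_1$. It contains a point $x$ with $\phi(x)=t_0$, and $x\in U$ for some $U\in\mathcal U$. Since $K\not\subset\overline U$, the component $K'$ of $K\cap\overline U$ containing $x$ meets $\partial U$ by (F1). Consequently, the interval $\phi(K')$ contains $I^-$ or $I^+$, say $I^+$. For each $t\in S\cap I^+$, the set $K'$ then contains a point of $\overline U\cap\phi^{-1}(t)$, and there is only one such point. As $K'$ is closed, we conclude that $W_U^+\subset K'\subset K$. ■

## Appendix B. Proofs related to spaces with heavy bridges

**Proof of Theorem 6** *i).* The 1-Lipschitz maps $d'(x,\cdot)$ send a continuum $K$ onto intervals, and hence $\mathcal H^1_{d'}(K)$ is at least the $d'$-diameter of $K$. This proves one implication.

For the other, let $d_\mu(x,y)$ be the infimum of $\mu(K)$ over all continua $K$ containing $x$ and $y$. It is symmetric, satisfies the triangle inequality, and obeys $d_\mu(x,y)\ge v(d(x,y))>0$ for $x\neq y$. As $X$ is locally connected and $\mu$ is atomless, we have $d_\mu(x,y)\to0$ for $y\to x$. By compactness, $d_\mu$ is a compatible metric.

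Let $0<r\le v(\operatorname{diam}X/2)$. Each $x\in X$ is the starting point of a path $\gamma$ whose image has diameter at least $\operatorname{diam}X/2$. The function $t\mapsto\mu(\gamma([0,t]))$ is continuous because $\mu$ is atomless, so it attains the value $r$. Therefore, the closed $d_\mu$-ball of radius $r$ around $x$ has mass at least $r$.

Given a compact $E$, choose a maximal subset of $E$ whose points have mutual $d_\mu$-distances greater than $2r$, and let $k$ be its size. The $r$-balls around these points are disjoint, so $kr\le\mu(\{d_\mu(\cdot,E)\le r\})$. The $2r$-balls cover $E$, and their diameters sum to at most $4kr$. Letting $r\to0$ gives $\mathcal H^1_{d_\mu}(E)\le4\mu(E)$. By inner regularity this extends to all Borel sets, and $d':=d_\mu/4$ is the desired metric.

*ii).* Assume heavy bridges, and let $F$ consist of one point from each cell of a $\sigma$-adapted partition. Then $F$ meets every continuum of diameter at least $\sigma$. The components of $X\setminus F$ are open, and by (F3) their diameters are at most $\sigma$.

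For $x\in X$, let $O$ be the open $\sigma$-ball around $x$, and let $U\subset B(x,2\sigma)$ be the union of $O$ and all components of $X\setminus F$ that meet $O$. If $y\in\overline U\setminus F$, then the component of $y$ meets $U$ and hence $O$, so $y\in U$. This shows $\partial U\subset F$.

Conversely, cover $X$ by finitely many open sets that have finite boundary and diameter less than $1/k$. The union $F_k$ of their boundaries meets every continuum of diameter at least $1/k$. The set $\bigcup_kF_k$ is dense by (F3). Every $\mu$ with an atom at each of its points thus has full support and heavy bridges.

*iii).* If a non-degenerate continuum $K$ has empty interior, then a measure carried by a countable dense subset of $X\setminus K$ can have full support, and it vanishes on $K$.

Conversely, assume that there is no such continuum, but that $v(\sigma)=0$ for some $\mu$ and $\sigma$. Take continua $K_k$ with $\operatorname{diam}K_k\ge\sigma$ and $\mu(K_k)\to0$. Along a subsequence, they converge in the Hausdorff metric to a non-degenerate continuum $K$. The interior of $K$ contains an arc by (F3), and this arc has non-empty interior, too. Hence $K$ contains an open subset of $X$ that is homeomorphic to $\mathbb R$, and we identify the two.

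Choose $r>0$ such that $[-2r,2r]$ has diameter less than $\sigma$. For large $k$, the set $K_k$ meets $(-r,r)$, and by (F1) it then contains $[r,2r]$ or $[-2r,-r]$. Both intervals have positive mass, which contradicts $\mu(K_k)\to0$. ■

## Appendix C. Proofs related to the algorithm

**Proof of Lemma 7** *i).* A cell $A\subset L_{\rho+\varepsilon}$ has positive mass, and $\bar h\ge\rho$ on $A$. Hence $\mu(A\cap\{h\ge\rho\})>0$, so $A$ meets $M_\rho$. Now use $\operatorname{diam}A\le\sigma$.

*ii).* By (F1), the set $M_{\rho+\varepsilon}\cap B(x,\sigma)$ contains a continuum of diameter at least $\sigma$, and hence a cell of positive mass. On this cell we have $\bar h\ge\rho+\varepsilon$ by (1), and thus $\hat h\ge\rho$. ■

**Proof of Theorem 8** *i).* Put $\rho:=\rho_D-\varepsilon$. We first show that, for each component $C$ of $M_{\rho_D}$,
$$L_\rho\cap T_\sigma(C)\ \text{ meets at most one $3\sigma$-connected component of }L_\rho. \tag{7}$$
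If $\operatorname{diam}C<\sigma$, this follows from $\operatorname{diam}T_\sigma(C)<3\sigma$. Otherwise, part *ii)* of Lemma 7 shows that $C$ is covered by the sets $T_\sigma(B')$, where $B'$ runs through the $3\sigma$-connected components of $L_\rho$. These finitely many sets are closed and disjoint, so $C\subset T_\sigma(B')$ for one $B'$. Every point of $L_\rho\cap T_\sigma(C)$ is then within $2\sigma$ of $B'$ and therefore belongs to $B'$. This proves (7).

Each $B_i'$ meets $L_{\rho+2\varepsilon}\subset T_\sigma(M_{\rho_D})$, and hence it meets $T_\sigma(C_i)$ for some component $C_i$ of $M_{\rho_D}$. By (7), the components $C_1,\dots,C_N$ are distinct and $L_\rho\cap C_i\subset B_i'$.

*ii).* Let $\rho$ be the multiple of $\varepsilon$ in $(\rho^*+\varepsilon,\rho^*+2\varepsilon]$. Part *i)* of Lemma 7 gives $L_\rho\subset T_\sigma(A_1^*)\cup T_\sigma(A_2^*)$, and these two sets are at least $g-2\sigma\ge3\sigma$ apart. Since $\rho+3\varepsilon\le\rho^{**}$, part *ii)* of Lemma 7 shows that $L_{\rho+2\varepsilon}$ meets both. The loop thus ends at $\rho$ or earlier. ■

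For consistency, we also need that a split is already present slightly below the level at which it is seen.

**Lemma 12** *Let $(X,\mu)$ have heavy bridges, $P$ be regular, and $M_{\rho_1}$ have at least two components. Then there are a $\rho_0\in(0,\rho_1)$ and disjoint closed sets $G_1,G_2$ such that $M_{\rho_0}\subset G_1\cup G_2$ and $\mu(G_i\cap\{h\ge\rho_1\})>0$ for $i=1,2$. In particular, $\rho_1>\rho^*$.*

**Proof of Lemma 12** We have $\rho_1>0$, since $M_0=X$. Write $M_{\rho_1}$ as the union of disjoint non-empty closed sets $F_1,F_2$. By the definition of the support, both have positive mass.

A continuum in $\{h\ge\rho_1\}$ that meets $F_1$ and $F_2$ would contain a point outside $M_{\rho_1}$. By (F1), it would then contain a non-degenerate continuum in the null set $\{h\ge\rho_1\}\setminus M_{\rho_1}$, which is impossible. Hence (F2) splits the compact set $\{h\ge\rho_1\}$ into disjoint closed sets $E_i\supset F_i$. Let $G_1,G_2$ be disjoint closed neighborhoods of $E_1,E_2$. The compact sets $\{h\ge\rho\}$ decrease to $\{h\ge\rho_1\}$ for $\rho\nearrow\rho_1$, so one of them lies in $G_1\cup G_2$. Now use (1). ■

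**Proof of Theorem 9** Part *i)* follows from (2) and Theorem 8. For the remaining parts, note that $k_n\to\infty$. By the Borel–Cantelli lemma, we may fix a sample sequence for which $\|\hat h-\bar h\|_\infty\le\varepsilon$ holds for all large $n$. Averaging over cells is a contraction of $L_1(\mu)$, and for continuous functions the averages converge as $\sigma\to0$. Since these functions are dense, we obtain $\bar h\to h$ and thus $\hat h\to h$ in $L_1(\mu)$.

*ii).* Theorem 8 gives $\rho_D\ge\rho^*$ for large $n$, which settles the unimodal case. Now let $M_{\rho_1}$ have at least two components, and take $\rho_0,G_1,G_2$ from Lemma 12. Let $\rho$ be the multiple of $\varepsilon$ in $[\rho_0+\varepsilon,\rho_0+2\varepsilon)$. Then $L_\rho\subset T_\sigma(G_1)\cup T_\sigma(G_2)$ by Lemma 7, and for large $n$ these sets are at least $3\sigma$ apart. Moreover, eventually $\rho+2\varepsilon\le(\rho_0+\rho_1)/2$, so the $L_1$-convergence shows that $L_{\rho+2\varepsilon}$ meets both $G_1$ and $G_2$. Hence $\rho_D\le\rho_1$ for large $n$. Taking the infimum over $\rho_1$ gives the assertion.

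*iii).* By *ii)*, Theorem 8, and Lemma 12, we eventually have $\rho^*<\rho_D<\rho^{**}$ and $N=2$. The proof of Theorem 8 provides a numbering with $R\cap A_{\rho_D,i}\subset B_i(D)$. Writing $A^*:=A_1^*\cup A_2^*=\{h>\rho^*\}$, we find
$$A_i^*\setminus B_i(D)\subset(A_i^*\setminus A_{\rho_D,i})\cup(A^*\setminus R),$$
$$B_i(D)\setminus A_i^*\subset(R\setminus A^*)\cup\big(A_{3-i}^*\setminus B_{3-i}(D)\big).$$
Since $\rho_D\to\rho^*$ implies $\mu(A_i^*\setminus A_{\rho_D,i})\to0$, it suffices to show $\mu(R\vartriangle A^*)\to0$.

Let us first consider $A^*\setminus R$. We have
$$\hat h(x)\le\hat h^+(x)\le3\varepsilon+\sup_{y\in B(x,3\sigma)}h(y),$$
and the right-hand side tends to $h(x)$ by upper semi-continuity. Consequently, $\hat h^+-\hat h\to0$ and $\hat h-\rho_D\to h-\rho^*$ in measure. By (3), this gives $\mu(A^*\setminus R)\to0$.

To treat $R\setminus A^*$, fix an $s>0$ with $\rho^*+s+s^2<\rho^{**}$. On $\{\hat h>\rho_D+s\}\setminus A^*$ we have $|\hat h-h|>s$, so the mass of this set tends to zero. It remains to consider cells $A\subset R$ on which $t:=\hat h-\rho_D$ lies in $(0,s]$.

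Let $\rho^+$ be the value of $\hat h^+$ on such a cell. For large $n$, uniformly in $A$, we have $\rho^*<\rho^+\le\rho_D+s+s^2\le\rho^{**}$, and both components of $M_{\rho^+}$ have diameter at least $\sigma$. If $A$ met $M_{\rho^+}$, Lemma 7 would give a $y\in T_\sigma(A)$ with $\hat h(y)\ge\rho^+-\varepsilon$, contrary to the definition of $\hat h^+$. By (1), we thus have $h\le\rho^+$ on $A$. Using $\rho^+-\rho^*\ge t$ and $2\varepsilon\le\hat h^+-\hat h\le t^2$ on $A$, we obtain
$$t\,\mu(A\setminus A^*)\le\int_A(\rho^+-h)\,d\mu\le(t^2+\varepsilon)\mu(A)\le2t^2\mu(A).$$
Dividing by $t$ and summing over the cells gives $\limsup_n\mu(R\setminus A^*)\le2s$. Finally, let $s\to0$. ■

## Appendix D. Proofs related to the impossibility results

Until the end of the proof of Theorem 10, we assume that $(X,\mu)$ does not have heavy bridges. By (F4) and the uniform equivalence of compatible metrics, we may assume that $d$ is geodesic. For a continuum $C$ and $r>0$, we call $T_r(C)$ a *tube*. It is a non-degenerate continuum, and it is the closure of the connected open set $\{d(\cdot,C)<r\}$.

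Fix continua $K_k$ with $\mu(K_k)\to0$ and points $a_k,b_k\in K_k$ that converge to distinct points $a,b$. We write $r_0:=d(a,b)/3$, $Q:=B(b,r_0)$, and $f:=d(\cdot,Q)$. The next lemma provides a fixed sequence of points along which $Q$ can be approached at arbitrarily small cost.

**Lemma 13** *There are points $z_0,z_1,\dots$ such that $s_j:=f(z_j)$ decreases strictly to zero and the following holds. For all $j<l$ and $\beta>0$, there are a continuum $C$ containing $z_j$ and $z_l$ and an $r>0$ with $\mu(T_r(C))\le\beta$ and $T_r(C)\subset\{0<f<2s_j\}$.*

**Proof of Lemma 13** Choose $s_j\in(0,r_0)$ that decrease strictly to zero and satisfy $\mu(\{f=s_j\})=0$. For large $k$, we have $f(a_k)>s_0$ and $b_k\in Q$. Applying (F3) to thin neighborhoods of the sets $K_k$, we find paths $\gamma_k$ from $a_k$ to $b_k$ whose images have mass tending to zero. We stop each path at its first visit to $Q$.

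Let $t_{k,j}$ be the last time at which $f\circ\gamma_k=s_j$. These times increase in $j$, and $0<f\circ\gamma_k\le s_j$ on $[t_{k,j},t_{k,l}]$. Along a diagonal subsequence, $\gamma_k(t_{k,j})$ converges for every $j$ to a point $z_j$. As $f(z_j)=s_j$, this point is not an atom.

If we first choose $r'>0$ small and then $k$ large, the set
$$C:=B(z_j,r')\cup\gamma_k([t_{k,j},t_{k,l}])\cup B(z_l,r')$$
is therefore a continuum of mass less than $\beta$ in the open set $\{0<f<2s_j\}$. A sufficiently thin tube around $C$ has the same properties. ■

**Proof of Theorem 10** We consider functions $u:X\to[0,2]$ for which each $\{u\ge t\}$, $t>0$, is closed and is a union of tubes. Let $P_u$ have the density $(1+u)/Z_u$, where $Z_u:=1+\int u\,d\mu\in[1,3]$. Then $P_u$ is regular. Since tubes are closures of open sets, its level sets are $M_\rho=X$ for $\rho\le1/Z_u$ and $M_{(1+t)/Z_u}=\{u\ge t\}$ for $t>0$. Moreover,
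$$\sup_E|P_u^n(E)-P_{u'}^n(E)|\le n\|u-u'\|_{L_1(\mu)}. \tag{8}$$

*iv).* Let $u:=2\cdot\mathbf 1_{B(a,r_0)\cup Q}$ and $u':=\max\{u,\mathbf 1_\Gamma\}$, where $\Gamma$ is a tube around some $K_k$ that meets both balls. Both distributions have the clusters $B(a,r_0)$ and $Q$, and they lie in $\mathcal P_g$ for a $g$ that does not depend on $\Gamma$. Their split levels are $1/Z_u$ and $2/Z_{u'}$, which differ by more than $1/4$ if $\mu(\Gamma)$ is small. By (8), the two error probabilities then sum to at least $1-n\mu(\Gamma)$. Since $\mu(\Gamma)$ can be arbitrarily small, the assertion follows.

*i)–iii).* Let $\vartheta(P)$ be $\rho^*$, $\mu(A_1^*\cup A_2^*)$, or $\mathbf 1_{\{\rho^*<\infty\}}$, respectively. If the assertion in question fails, then $\vartheta$ has an estimator $\hat\vartheta_n$ that is consistent on the corresponding class.

We will construct functions $u_1\le u_2\le\dots$ such that each $P_j:=P_{u_j}$ lies in $\mathcal Q$ and has two clusters. Once $u_j$ is fixed, consistency provides an $n_j>n_{j-1}$, where $n_0:=0$, with
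$$P_j^{n_j}\big(|\hat\vartheta_{n_j}-\vartheta(P_j)|\le1/j\big)\ge3/4. \tag{9}$$
Only then do we choose $u_{j+1}$, subject to
$$\|u_{j+1}-u_j\|_{L_1(\mu)}\le\beta_j:=2^{-j-2}/n_j. \tag{10}$$
The limit $u_\infty:=\sup_ju_j$ satisfies $\|u_\infty-u_j\|_{L_1(\mu)}\le1/(4n_j)$. By (8), the event in (9) has probability at least $1/2$ under $P_\infty:=P_{u_\infty}$. We thus reach a contradiction if $P_\infty$ belongs to the class and
$$\liminf_{j\to\infty}|\vartheta(P_j)-\vartheta(P_\infty)|>0. \tag{11}$$

Both constructions start from the same hill. Put $s:=s_0/3$. For *i)* and *ii)*, pick a point $q$ with $d(z_0,q)=s$, and for *iii)* put $q:=z_0$. The continuous function
$$w_0:=\min\big\{2,\ 3\big(1-d(\cdot,\{z_0,q\})/s\big)_+\big\}$$
vanishes near $Q$. For $t\in(0,2]$, the set $\{w_0\ge t\}$ is the union of the balls of radius $s(1-t/3)$ around $z_0$ and $q$. It is connected, unless $q\ne z_0$ and $t>3/2$, in which case it has two components.

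*Three-valued densities.* Let $u_1:=\mathbf 1_{\{w_0\ge1\}}+\mathbf 1_{\{w_0\ge2\}}+\mathbf 1_Q$ and $u_{j+1}:=\max\{u_j,\mathbf 1_{\Gamma_j}\}$, where $\Gamma_j$ is the tube that Lemma 13 provides for $z_{j-1}$, $z_j$, and $\beta_j$. Then (10) holds. For $t\in(0,1]$, the set $\{u_j\ge t\}$ has the two components $Q$ and $\{w_0\ge1\}\cup\Gamma_1\cup\dots\cup\Gamma_{j-1}$. Hence $P_j$ has two clusters and the split level $1/Z_{u_j}$.

In the limit, we have
$$\{u_\infty\ge t\}=Q\cup\{w_0\ge1\}\cup\bigcup_{j\ge1}\Gamma_j,\qquad t\in(0,1].$$
This set is closed, since the $\Gamma_j$ accumulate only in $Q$. It is connected, since $(z_j)$ has an accumulation point in $Q$. For $t\in(1,2]$, we have $\{u_\infty\ge t\}=\{w_0\ge2\}$. Consequently, $P_\infty\in\mathcal Q$ is unimodal if $q=z_0$, and otherwise it has two clusters and the split level $2/Z_{u_\infty}$.

*Continuous densities.* For a continuum $C$, put $\chi_{C,r}:=\min\{1,2(1-d(\cdot,C)/r)_+\}$. This function vanishes outside $T_r(C)$, and its level sets for $t\in(0,1]$ are tubes around $C$. We construct continuous functions $w_0\le u_1\le w_1\le u_2\le\dots$ such that each $w_j$ has the following properties:

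- $w_j$ vanishes near $Q$.
- For $t\in(0,1]$, the set $\{w_j\ge t\}$ is a connected finite union of tubes and contains $z_0$.
- For $t>1$, we have $\{w_j\ge t\}=\{w_0\ge t\}$.

Let $w_{j-1}$ be given, and put $c_j:=\beta_{j-1}/2$, where $\beta_0:=1$. Choose $l\ge1$ and $r'>0$ such that $B(z_l,r')$ misses both $Q$ and the support of $w_{j-1}$, and define
$$u_j:=\max\{w_{j-1},\,c_j\chi_{\{z_l\},r'}\}.$$
For $t\in(0,c_j]$, the components of $\{u_j\ge t\}$ are $\{w_{j-1}\ge t\}$ and a ball around $z_l$. Hence $P_j$ has two clusters and the split level $1/Z_{u_j}$, and we obtain $n_j$ and $\beta_j$. Now take $C$ and $r$ from Lemma 13 for $z_0$, $z_l$, and $\beta_j/2$, and set
$$w_j:=\max\{u_j,\,c_j\chi_{C,r}\}.$$
Since $C$ joins the two components, $w_j$ has the three properties. Moreover, $\|u_{j+1}-u_j\|_{L_1(\mu)}\le\beta_j/2+c_{j+1}=\beta_j$, which is (10).

The numbers $c_j$ decrease to zero, and $w_j\le u_\infty\le\max\{w_j,c_{j+1}\}$. Hence $u_\infty$ is continuous, and $\{u_\infty\ge t\}=\{w_j\ge t\}$ whenever $c_{j+1}<t$. Consequently, $P_\infty\in\mathcal Q$ is unimodal if $q=z_0$, and otherwise it has two clusters and the split level $5/(2Z_{u_\infty})$.

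It remains to verify (11) for both constructions. For *iii)*, we have $\vartheta(P_j)=1$ and $\vartheta(P_\infty)=0$. For *i)*, we have $\vartheta(P_j)\to1/Z_{u_\infty}$, whereas $\vartheta(P_\infty)\ge2/Z_{u_\infty}$. For *ii)*, the clusters of $P_j$ cover $\{w_0\ge1\}$, whereas those of $P_\infty$ lie in $\{w_0>3/2\}$. Their total masses thus differ by at least $\mu(\{1<w_0<3/2\})$, which is positive because this set is open and non-empty. ■

**Proof of Theorem 11** Assume *i)*. Then Theorem 9 gives *ii)* and *iii)*, and it gives *iv)* for the test that rejects unimodality if $\rho_D<\infty$. For *v)*, we take a $g/5$-adapted partition $\mathcal A$ from Theorem 5 and run Algorithm 3.1 with $\sigma:=g/5$ and
$$\varepsilon:=\frac1{m(\mathcal A)}\sqrt{\frac{\ln(2|\mathcal A|/\alpha)}{2n}} .$$
As soon as $\varepsilon\le g/5$, Theorem 8 and (2) show that $P^n(\rho^*\le\rho_D\le\rho^*+3\varepsilon)\ge1-\alpha$ for all $P\in\mathcal P_g$.

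If *i)* fails, then so do *ii)* to *v)* by Theorem 10. The last assertion is part *i)* of Theorem 6. ■
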